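\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\clip}{clip}

\title{Clipping Costs Nothing: A Short Proof of the Finite-sample Bounds for
Bivariate Matrix-valued Linear Regression (BMLR)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
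This note concerns the regression model $Y_t=A^*X_tB^*+E_t$, with $A^*$
row-stochastic and $E_t$ Gaussian. Bettache constructed closed-form estimators of
$A^*$ and $B^*$ and bounded their errors in finite samples. We give a shorter,
self-contained proof of these bounds. The estimator of $A^*$ is a ratio clipped to
$[0,1]$, and most of its original analysis goes into showing that clipping is rare. We
replace that analysis by one inequality between real numbers, valid whether or not
clipping occurs. This also removes two of the four terms in the bound, and allows $A^*$
to have zero entries.
\end{abstract}

\section{Introduction}

When the input and the output of a regression are both matrices, it is natural to let
one parameter act on the rows and another on the columns. In \emph{bivariate
matrix-valued linear regression} (BMLR), one observes fixed predictors
$X_t\in\RR^{m\times q}$ and responses $Y_t\in\RR^{n\times p}$ with
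\begin{equation}\label{eq:model}
Y_t=A^*X_tB^*+E_t,\qquad t\in[T]:=\{1,\dots,T\}.
\end{equation}
Here $A^*\in\RR_+^{n\times m}$ has all row sums equal to one, $B^*\in\RR^{q\times p}$
is arbitrary, and all entries of all the $E_t$ are independent
$\mathcal N(0,\sigma^2)$ variables.

The main result of Bettache \cite{Bettache} is a pair of deviation bounds for explicit
estimators $\hat B$ and $\hat A$ (Theorems 3.3 and 3.6 there). We prove both, with
constants at least as good.

\subsection{Context}

The two estimators are of different natures. The error $\hat B-B^*$ is a matrix of
independent Gaussian variables, so its tails are classical. The difficulty specific to
the model lies in $\hat A$, whose entries have the form
\[
\hat a=\clip(r),\qquad r=\frac{a\beta+u}{\beta+v},\qquad
\clip(x):=\max(0,\min(x,1)).
\]
Here $a\in[0,1]$ is the target and $u,v$ are noise. The argument of \cite{Bettache}
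uses the identity $\beta(r-a)=u-rv$ on the event $\hat a=r$, and counts the
complementary event as a failure. That event then needs an analysis of its own, and the
resulting bound blows up as $a$ approaches $0$ or $1$. Our observation is that putting
$\hat a$ in place of $r$ adds one term to the identity, and that this term can be
dropped because of its sign.

\subsection{Related works}

\textbf{Bilinear regression:} The model goes back to Hoff \cite{Hoff}; see
\cite{ChenTang} for an approach by Kronecker factorization. The estimators below, and
the reduction of their errors to Gaussian averages, are due to Bettache
\cite{Bettache}. That paper contains the only earlier proof of the two theorems known
to us.

\noindent\textbf{Ratio estimators:} Clearing the denominator is the classical device
of Fieller \cite{Fieller}. Von Luxburg and Franz \cite{LF} obtain confidence sets for a
ratio from separate intervals for its numerator and denominator. Vaz, Izbicki and Stern
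\cite[Lemma 20]{VIS} study the same clipped ratio, using Chebyshev's inequality and a
union bound. Lemma~\ref{lem:clip} is an elementary pathwise bound in this tradition.

\noindent\textbf{Gaussian matrices:} For $\hat B$, the proof in \cite{Bettache} quotes
the Laurent--Massart inequality \cite{LM} and the Davidson--Szarek bound
\cite{DS}, \cite[Corollary 5.35]{Vershynin}. The latter is usually derived from a
Gaussian comparison theorem together with concentration of measure. Concentration can
be avoided by comparing exponential moments, following Slepian \cite{Slepian} and
Gordon \cite{Gordon}; Stojnic \cite{Stojnic} uses this route for large deviations.
Appendix~\ref{app:gauss} gives a finite-dimensional version, proved by the
interpolation of Kahane \cite{Kahane} with a smoothed maximum as in \cite{Chatterjee}.
We include it for completeness and claim no novelty for it.

\subsection{Summary of contributions}

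\textbf{Deterministic stability:} Section~\ref{sec:pop} shows that
$|\beta|\,|\hat a-a|\le|u|+|v|$ always holds. This replaces the estimate of the clipping
probability in \cite[Lemma 3.5]{Bettache}, together with its sign events, its
independence argument and its two additional tail bounds.

\noindent\textbf{Finite-sample bounds:} In Section~\ref{sec:sample}, the theorem on
$\hat A$ becomes a union bound, with a weaker hypothesis and a stronger conclusion. For
$\hat B$, one application of Markov's inequality replaces the Laurent--Massart
inequality. No result from the references is used in the proofs.

\noindent\textbf{General design and noise:} Appendix~\ref{app:relax} notes that the
same proofs cover non-orthogonal designs and correlated Gaussian noise simultaneously.

\section{Population-level analysis}\label{sec:pop}

Throughout, $i\in[n]$, $k\in[m]$, $l\in[q]$ and $j\in[p]$. Let
$\bX\in\RR^{T\times mq}$ and $\bY\in\RR^{T\times np}$ have rows
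$\mathrm{vec}(X_t)^\top$ and $\mathrm{vec}(Y_t)^\top$. Define
$\bC\in\RR^{mq\times np}$, with rows indexed by $(k,l)$ and columns by $(i,j)$, and the
number $\beta^*$ by
\[
[\bC]_{kl}^{ij}:=[A^*]_{ik}[B^*]_{lj},\qquad
\beta^*:=\frac1{pq}\sum_{l,j}[B^*]_{lj}.
\]
Expanding the product in \eqref{eq:model} gives $\EE\,\bY=\bX\bC$. Since the rows of
$A^*$ sum to one,
\begin{equation}\label{eq:margins}
\sum_k[\bC]_{kl}^{ij}=[B^*]_{lj},\qquad
\frac1{pq}\sum_{l,j}[\bC]_{kl}^{ij}=[A^*]_{ik}\,\beta^*.
\end{equation}
So $B^*$ is read off from $\bC$ by a summation and, if $\beta^*\ne0$, $A^*$ by a
summation and a division. Once clipped, this division is stable under perturbations of
any size.

\begin{lemma}\label{lem:clip}
Let $a\in[0,1]$ and $\beta,u,v\in\RR$ with $\beta+v\neq0$. Put
$r=(a\beta+u)/(\beta+v)$ and $\hat a=\clip(r)$. Then
\[
|\beta|\,|\hat a-a|\le|u|+|v|.
\]
\end{lemma}

\begin{remark}
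Equality holds for $a=0$, $-\beta<v<0$ and $u=\beta+v$.
\end{remark}

\section{Sample-level analysis}\label{sec:sample}

\subsection{The estimators}

Let $\widehat\bC:=(\bX^\top\bX)^{-1}\bX^\top\bY$ be the least squares estimator of
$\bC$. Set
\[
\hat\gamma_{ik}:=\frac1{pq}\sum_{l,j}[\widehat\bC]_{kl}^{ij},\qquad
\hat\beta_i:=\frac1{n-1}\sum_{i'\neq i}\sum_k\hat\gamma_{i'k}.
\]
The estimators of \cite{Bettache} are
\[
[\hat B]_{lj}:=\frac1n\sum_{i,k}[\widehat\bC]_{kl}^{ij},\qquad
[\hat A]_{ik}:=\clip\big(\hat\gamma_{ik}/\hat\beta_i\big).
\]
The definition of $\hat A$ presupposes $n\ge2$. Its denominators are almost surely
nonzero.

\subsection{Error bounds with known variance}

We work under the design condition of \cite{Bettache}.

\begin{assumption}[ORT]\label{ass:ort}
$\bX^\top\bX=T\,I_{mq}$.
\end{assumption}

Write $\|\cdot\|_+$ for the largest absolute value of an entry, and $\|\cdot\|_F$,
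$\|\cdot\|_\op$ for the Frobenius and operator norms. The bounds involve three noise
levels and one tail function:
\[
s_B:=\sigma\sqrt{\frac{m}{nT}},\qquad
s_U:=\frac{\sigma}{\sqrt{pqT}},\qquad
s_V:=s_U\sqrt{\frac{m}{n-1}},\qquad
Q(x):=\sqrt{\frac2\pi}\,\frac{e^{-x^2/2}}{x}.
\]

\begin{theorem}\label{thm:B}
Let Assumption~\ref{ass:ort} hold. For all $\epsilon>0$ and $x\ge0$,
\begin{align}
\PP\big[\|\hat B-B^*\|_+>\epsilon\big]&\le pq\,Q(\epsilon/s_B),\label{eq:Bmax}\\
\PP\big[\|\hat B-B^*\|_F^2>\epsilon\big]&\le 3^{pq/2}\,e^{-\epsilon/(3s_B^2)},
\label{eq:BF}\\
\PP\big[\|\hat B-B^*\|_\op>s_B(\sqrt p+\sqrt q+x)\big]&\le e^{-x^2/2}.\label{eq:Bop}
\end{align}
\end{theorem}

This gives \cite[Theorem 3.3]{Bettache}. Inequality \eqref{eq:Bmax} is identical to the
one there. The prefactor in \eqref{eq:BF} is smaller than the original $2e^{2pq/3}$,
since $\log3<4/3$. The right side of \eqref{eq:Bop} is smaller than the original
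$2e^{-x^2/4}$.

\begin{remark}
The operator norm bound is printed in \cite{Bettache} for every positive threshold
$\epsilon=s_B(\sqrt p+\sqrt q+x)$. It has to be read with $x\ge0$, the range covered by
its proof. Without a restriction it is false: as $\epsilon\downarrow0$ the probability
tends to $1$, while the bound tends to $2e^{-(\sqrt p+\sqrt q)^2/4}\le2/e$.
\end{remark}

\begin{theorem}\label{thm:A}
Let Assumption~\ref{ass:ort} hold and let $\beta^*\ne0$. For all $\epsilon>0$,
\[
\PP\Big[\|\hat A-A^*\|_+>\frac{2\epsilon}{|\beta^*|}\Big]
\le nm\,Q(\epsilon/s_U)+n\,Q(\epsilon/s_V).
\]
\end{theorem}

This gives \cite[Theorem 3.6]{Bettache}. That theorem assumes $\beta^*>0$ and
$0<[A^*]_{ik}<1$ for all $i,k$. In our notation, it bounds the same probability by
\[
nm\,Q(\epsilon/s_U)+nm\,Q(\epsilon/s_V)
+\frac{nm}2\,Q\bigg(\frac{\beta^*\min_{i,k}(1-[A^*]_{ik})}{\sqrt{s_U^2+s_V^2}}\bigg)
+\frac{nm}2\,Q\bigg(\frac{\beta^*\min_{i,k}[A^*]_{ik}}{s_U}\bigg).
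\]
The last two terms pay for clipping. They do not decay with $\epsilon$, and a single
small entry of $A^*$ can make them exceed one. Theorem~\ref{thm:A} is uniform over all
row-stochastic matrices, sparse ones included.

\subsection*{Conclusion}

The accuracy of $\hat A$ can be established without knowing how often clipping occurs.
By Lemma~\ref{lem:clip}, its error is controlled for every realization by two linear
functions of the noise.

\begin{thebibliography}{99}\small

\bibitem{Bettache} N.~Bettache. Bivariate matrix-valued linear regression (BMLR):
Finite-sample performance under identifiability and sparsity assumptions.
arXiv:2412.17749, 2024.

\bibitem{Chatterjee} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424, 2005.

\bibitem{ChenTang} Y.-J.~Chen and M.~Tang. Regression for matrix-valued data via
Kronecker products factorization. arXiv:2404.19220, 2024.

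\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices
and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.

\bibitem{Fieller} E.~C.~Fieller. Some problems in interval estimation.
\emph{J. Roy. Statist. Soc. B} 16, 1954.

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications.
\emph{Israel J. Math.} 50, 1985.

\bibitem{Hoff} P.~D.~Hoff. Multilinear tensor regression for longitudinal relational
data. \emph{Ann. Appl. Stat.} 9, 2015.

\bibitem{Kahane} J.-P.~Kahane. Une in\'egalit\'e du type de Slepian et Gordon sur les
processus gaussiens. \emph{Israel J. Math.} 55, 1986.

\bibitem{LM} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional
by model selection. \emph{Ann. Statist.} 28, 2000.

\bibitem{LF} U.~von Luxburg and V.~H.~Franz. A geometric approach to confidence sets
for ratios: Fieller's theorem, generalizations, and bootstrap. arXiv:0711.0198, 2007.

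\bibitem{Slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.} 41, 1962.

\bibitem{Stojnic} M.~Stojnic. An RDT based approach to large deviations of Wishart and
Wigner matrices spectral edges. arXiv:2606.25501, 2026.

\bibitem{VIS} A.~F.~Vaz, R.~Izbicki and R.~B.~Stern. Quantification under prior
probability shift: the ratio estimator and its extensions. arXiv:1807.03929, 2018.

\bibitem{Vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random
matrices. arXiv:1011.3027, 2010.

\end{thebibliography}

\appendix

\section{On relaxing the assumptions}\label{app:relax}

Dropping orthogonality of the design and isotropy of the noise together is left to
future work in \cite[Appendix A]{Bettache}. The proofs below give such an extension, in
terms of extreme eigenvalues.

\begin{proposition}\label{prop:relax}
Suppose that $\bX^\top\bX\succeq\kappa I_{mq}$ with $\kappa>0$, and that the entries of
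$E_1,\dots,E_T$ form a centered Gaussian vector with covariance
$\preceq\sigma^2I_{Tnp}$. Then the conclusions of Theorems~\ref{thm:B}
and~\ref{thm:A} (the latter for $\beta^*\neq0$) hold with $\kappa$ in place of $T$ in
$s_B$, $s_U$ and $s_V$.
\end{proposition}

\section{Proofs}

\subsection{Proofs of Section~\ref{sec:pop}}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Negating $\beta,u,v$ together if necessary, assume $\beta\ge0$. If $\beta+v<0$, then
$\beta|\hat a-a|\le\beta<|v|$. If $\beta+v>0$, write
\[
u-\hat a\,v=\beta\,(\hat a-a)+(\beta+v)(r-\hat a).
\]
Since $a\in[0,1]$, the point $\hat a$ lies between $a$ and $r$. So the two terms on the
right are both nonnegative or both nonpositive, and
$\beta|\hat a-a|\le|u-\hat av|\le|u|+|v|$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:sample}}

Let $\bD:=\widehat\bC-\bC=T^{-1}\bX^\top(\bY-\bX\bC)$. The matrix $\bY-\bX\bC$ has
independent $\mathcal N(0,\sigma^2)$ entries, and $\bX/\sqrt T$ has orthonormal
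columns. Hence the entries of $\bD$ are independent $\mathcal N(0,\sigma^2/T)$
variables.

We use two elementary integrals. For $z\sim\mathcal N(0,1)$, $x>0$ and $\theta<1/2$,
\begin{equation}\label{eq:scalar}
\PP[|z|>x]\le\sqrt{\frac2\pi}\int_x^\infty\frac yx\,e^{-y^2/2}\,dy=Q(x),
\qquad \EE\,e^{\theta z^2}=(1-2\theta)^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By \eqref{eq:margins}, $[\hat B-B^*]_{lj}=n^{-1}\sum_{i,k}[\bD]_{kl}^{ij}$. These sums
use disjoint sets of entries, so $\hat B-B^*=s_BG$, where $G$ has independent standard
normal entries. A union bound and \eqref{eq:scalar} give \eqref{eq:Bmax}. Markov's
inequality and $\EE\,e^{\|G\|_F^2/3}=3^{pq/2}$ give \eqref{eq:BF}. Markov's inequality
and Lemma~\ref{lem:op} with $\lambda=x$ give \eqref{eq:Bop}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
By \eqref{eq:margins} and the row sums of $A^*$, we have
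$\hat\gamma_{ik}=[A^*]_{ik}\beta^*+U_{ik}$ and $\hat\beta_i=\beta^*+V_i$, where
\[
U_{ik}:=\frac1{pq}\sum_{l,j}[\bD]_{kl}^{ij}\sim\mathcal N(0,s_U^2),\qquad
V_i:=\frac1{n-1}\sum_{i'\ne i}\sum_kU_{i'k}\sim\mathcal N(0,s_V^2).
\]
Lemma~\ref{lem:clip} gives
\[
|\beta^*|\,\|\hat A-A^*\|_+\le\max_{i,k}|U_{ik}|+\max_i|V_i|.
\]
If the left side exceeds $2\epsilon$, then one of the $nm$ variables $|U_{ik}|$ or one
of the $n$ variables $|V_i|$ exceeds $\epsilon$. A union bound and \eqref{eq:scalar}
finish the proof.
\end{proof}

\subsection{Proofs of Appendix~\ref{app:relax}}

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
The matrix $(\bX^\top\bX)^{-1}\bX^\top$ has operator norm at most $\kappa^{-1/2}$. So
$\bD=\widehat\bC-\bC$ is centered Gaussian with covariance
$\Sigma\preceq(\sigma^2/\kappa)I$. Take an independent centered Gaussian $\bD'$ with
covariance $(\sigma^2/\kappa)I-\Sigma$. Then $\bD+\bD'$ has independent
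$\mathcal N(0,\sigma^2/\kappa)$ entries, and Jensen's inequality gives
$\EE\,\Phi(\bD)\le\EE\,\Phi(\bD+\bD')$ for every convex $\Phi\ge0$. Besides
Gaussianity, the two proofs above need only upper bounds on expectations of this type:
the variances of $U_{ik}$, $V_i$ and $[G]_{lj}$, and the moments
$\EE\,e^{\|G\|_F^2/3}$ and $\EE\,e^{x\|G\|_\op}$, where $G=(\hat B-B^*)/s_B$ is linear
in $\bD$.
\end{proof}

\section{Exponential moments of the norm of a Gaussian matrix}\label{app:gauss}

This appendix serves only for \eqref{eq:Bop}. A reader content to quote the
Davidson--Szarek bound, as \cite{Bettache} does, can omit it from the proof of
Theorem~\ref{thm:B}.

\begin{lemma}\label{lem:op}
If $G\in\RR^{q\times p}$ has independent standard normal entries and $\lambda\ge0$,
then
\[
\EE\,e^{\lambda\|G\|_\op}\le e^{\lambda(\sqrt p+\sqrt q)+\lambda^2/2}.
\]
\end{lemma}

\begin{proof}
Step 1: Vectors. Let $g$ be standard normal in $\RR^d$ and put $c=\sqrt d+\lambda$.
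From $\|g\|_2\le c/2+\|g\|_2^2/(2c)$ and \eqref{eq:scalar},
\[
\EE\,e^{\lambda\|g\|_2}\le e^{\lambda c/2}(1-\lambda/c)^{-d/2}
=e^{\lambda c/2}\big(1+\lambda/\sqrt d\big)^{d/2}\le e^{\lambda\sqrt d+\lambda^2/2}.
\]

Step 2: Comparison. Let $z\in\RR$, $g\in\RR^q$ and $h\in\RR^p$ be standard normal,
independent of each other and of $G$. Fix a dense sequence $(u_a,v_a)_{a\ge1}$ in
$S^{q-1}\times S^{p-1}$. For $a\in[N]$, set
\[
\xi_a=u_a^\top Gv_a+z,\qquad \eta_a=u_a^\top g+v_a^\top h.
\]
Then
$\Delta_{ab}:=\EE\,\xi_a\xi_b-\EE\,\eta_a\eta_b=(1-u_a^\top u_b)(1-v_a^\top v_b)$ is
nonnegative, and vanishes for $a=b$. The function
$F(y)=\big(\sum_{a\le N}e^{N\lambda y_a}\big)^{1/N}$ satisfies
\[
\partial_a\partial_bF=-(N-1)\lambda^2F^{1-2N}e^{N\lambda(y_a+y_b)}\le0
\qquad(a\ne b).
\]
Put $\zeta_\theta=\sqrt\theta\,\xi+\sqrt{1-\theta}\,\eta$. Since $F$ and its
derivatives grow at most exponentially, $\EE F(\zeta_\theta)$ is continuous on $[0,1]$,
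and on $(0,1)$ Gaussian integration by parts gives
\[
\frac{d}{d\theta}\EE F(\zeta_\theta)
=\frac12\sum_a\EE\Big[\Big(\frac{\xi_a}{\sqrt\theta}
-\frac{\eta_a}{\sqrt{1-\theta}}\Big)\partial_aF(\zeta_\theta)\Big]
=\frac12\sum_{a,b}\Delta_{ab}\,\EE\,\partial_a\partial_bF(\zeta_\theta)\le0.
\]
Together with Step 1, this yields
\[
\EE\,e^{\lambda\max_{a\le N}\xi_a}\le\EE F(\xi)\le\EE F(\eta)
\le N^{1/N}\,\EE\,e^{\lambda(\|g\|_2+\|h\|_2)}
\le N^{1/N}e^{\lambda(\sqrt p+\sqrt q)+\lambda^2}.
\]
As $N\to\infty$, we have $N^{1/N}\to1$, and the left side increases to
$\EE\,e^{\lambda(\|G\|_\op+z)}=e^{\lambda^2/2}\,\EE\,e^{\lambda\|G\|_\op}$.
\end{proof}

\end{document}
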